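# Descent Paths in Shallow ReLU Networks on Random Data: Exponential Length and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared loss of one-hidden-layer ReLU networks of width $m$, trained on $n$ Gaussian inputs of fixed dimension $d\ge100$ with noisy labels. Zero loss is attainable once $m\ge5n/d$. For $m\ge n$, every initial point has a descent path made of three line segments. We prove that at every intermediate width $5n/d\le m\le(1-\varepsilon)n$, the landscape of a typical training set simulates all 3-CNF reconfiguration puzzles on $n^c$ variables. The puzzle is encoded in the initial weights alone. Consequently, with probability tending to one, there are open sets of weights from which zero loss can be reached by descent, but only after $2^{n^{\Omega(1)}}$ changes of activation. Deciding whether given weights have a descent path is PSPACE-hard under circuit reductions, even with one typical training set fixed for each $n$.

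## 1 Introduction

We consider a network with $d$ inputs, one hidden layer of $m$ ReLU neurons and a linear output, trained on $n$ samples. Two widths govern its landscape. On generic inputs, order $n/d$ neurons suffice for zero loss. With $n$ neurons, zero loss can also be reached from every initial point along a *descent path*, that is, without ever increasing the loss. This paper is about the widths in between.

Sharifnassab, Salehkaleybar and Golestani (2020) constructed special training sets on which descent paths fail to exist at such widths. They asked how likely these obstructions are for random data, and how they affect descent algorithms. One might hope that for typical data traps can be recognized efficiently, and that a descent path, when there is one, can be taken short. We show that both hopes fail, the first under a standard complexity assumption.

### 1.1 Background

Interpolation with $O(n/d)$ neurons goes back to Baum (1988), and was proved for ReLU networks by Soudry and Hoffer (2017) and Bubeck et al. (2020). Venturi et al. (2018) established descent paths for $m\ge n$. The counterexamples of Sharifnassab et al. (2020) reach $m=n-2d+2$, and Li et al. (2018) construct bad basins below width $n$ for suitably chosen labels. Safran and Shamir (2017) found spurious minima of the population loss. On the positive side, Karhadkar et al. (2023) showed that under mild over-parameterization most activation regions contain no bad differentiable minimum. Freeman and Bruna (2016) studied the length of paths inside sublevel sets experimentally.

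Training is NP-hard in fixed dimension (Froese and Hertrich, 2023) and $\exists\mathbb R$-complete with two outputs (Bertschinger et al., 2022). Predicting online gradient descent is PSPACE-hard (Chatziafratis et al., 2018). These reductions encode the instance in the training data, and so say nothing about a typical training set. Reductions from reconfiguration puzzles to continuous motion problems are standard (Hearn and Demaine, 2005).

### 1.2 Our contributions

We prove hardness, and an unconditional lower bound on the length of descent paths, without choosing either the inputs or the labels. To our knowledge, neither kind of result was known for random training data. The proof has three ingredients.

1. Neurons with nearly equal hyperplanes and cancelling weights are invisible outside a thin slab. Any bounded configuration of points occurs, approximately and on its own, in some slab of the data.
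2. A *counterweight* is a group of neurons that the data determine up to scale. One near-coincidence among the inputs forces this scale to be so large that the labels become negligible.
3. Slabs communicate through shared samples, and a few of them encode the puzzle. All remaining neurons are immobilized in slabs that together cover much of the data.

Thin-slab cancellation is borrowed from the interpolation constructions above, and is related to the "levees" of Froese and Hertrich. Holding a neuron in place by ReLU kinks is borrowed from Sharifnassab et al.

### 1.3 Outline

Section 2 gives the model and definitions. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits. Several proofs are deferred to appendices.

## 2 Preliminaries

### 2.1 Model

For weights $\theta=(w,v)$, the outputs and the loss are
$$\hat y_i(\theta)=\sum_{j=1}^m v_j\,(w_j^TX_i)_+,\qquad F(\theta)=\|\hat y(\theta)-y\|^2. \tag{1}$$
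The inputs $X_1,\dots,X_n$ are independent $N(0,I_d)$ vectors, and $x_i=X_i/\|X_i\|$.

The labels are $y=\bar y+\sigma\nu$. Here $\bar y$ is any function of the inputs with $\|\bar y\|\le n$, the noise $\nu\sim N(0,I_n)$ is independent of the inputs, and $1/n\le\sigma\le1$. This covers independent Gaussian labels, and any bounded target function with a little noise.

### 2.2 Properties of the landscape

**Definition 1 (Descent path).** A descent path from $\theta$ is a continuous path from $\theta$ to a global minimum along which $F$ is non-increasing. An *activation change* on a path is a change of sign of one of the quantities $w_j^TX_i$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that $F(\theta)<\|y\|^2$, and that some path from $\theta$ to zero loss satisfies $F\le F(\theta)$ throughout. Then $\theta$ has a descent path.*

**Lemma 2.** *The following hold almost surely.*

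*(a) If $w'$ is orthogonal to no input, two neurons can output $\big(\mathbf 1(w'^TX_i>0)\,u^TX_i\big)_i$, for any $u$.*

*(b) Any vector supported on $j$ samples is the output of $4\lceil j/(d-1)\rceil$ neurons.*

**Definition 2 (Puzzle).** A puzzle of order $N$ is a 3-CNF formula $\Phi$ on $N$ variables with two satisfying assignments $\alpha,\beta$. It is *solvable* if $\alpha$ can be turned into $\beta$ by flipping one variable at a time while keeping $\Phi$ satisfied. Its *length* is the least number of flips needed.

Gopalan et al. (2009) proved that solvability is PSPACE-complete, and that for even $N$ some solvable puzzle of order $N$ has length at least $2^{N/2}$.

## 3 Main results

**Theorem 1.** *Fix $d\ge100$ and $\varepsilon>0$. There is $c>0$ such that, for any widths $5n/d\le m\le(1-\varepsilon)n$, the training set has the following property with probability tending to one as $n\to\infty$. To every puzzle of order $N=\lfloor n^c\rfloor$ there corresponds a ball of weights of radius $n^{-50}$ such that:*

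*(i) If the puzzle is unsolvable, every path from the ball to a global minimum rises at least $n^{-27}$ above its initial loss.*

*(ii) If the puzzle is solvable with length $\ell$, every point of the ball has a descent path to zero loss. Every path from the ball to a global minimum that rises by less than $n^{-27}$ makes at least $\ell$ activation changes. If it is polygonal, it has at least $\ell/N$ segments.*

*(iii) A point of the ball, with $O(\log n)$ bits per coordinate, is computed from the puzzle by a Boolean circuit of size polynomial in $n$. The circuit depends only on the training set and $m$.*

Applying the theorem to an unsolvable puzzle and to the results of Gopalan et al. gives the following.

**Corollary 1.** *Training sets with the property of Theorem 1 satisfy the following, for large $n$.*

*(a) An open set of weights has no descent path.*

*(b) Another open set of weights has descent paths, but each of them makes at least $2^{n^c/3}$ activation changes, and each polygonal one has at least that many segments.*

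*(c) Fix one such training set for each large $n$. Deciding whether given rational weights have a descent path is PSPACE-hard under polynomial-size circuit reductions.*

Part (a) raises the non-zero probability in Corollary 1 of Sharifnassab et al. to $1-o(1)$ at our widths. By part (c), unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no preprocessing of the training set yields a small circuit that recognizes trapped weights.

In contrast, for $m\ge n$ the argument of Venturi et al. gives a descent path with three segments. First move $v$, at constant output, onto a linearly independent set of neurons. Next move the idle neurons so that the outputs span $\mathbb R^n$. Finally move $v$ straight to an interpolant.

## 4 Proof of the main result

Subsection 4.1 turns puzzles into equations, and Subsection 4.2 builds configurations that express them. Subsection 4.3 finds these configurations in the data. Subsections 4.4 and 4.5 construct the weights and analyze the paths.

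### 4.1 Preliminaries

We choose, in this order, $\varepsilon_1=\varepsilon/10$, a large integer $q$, the configurations of Subsection 4.2, and a small $c_0>0$. Put
$$\delta=n^{-c_0},\qquad h=\delta/n,\qquad\gamma=n^{-16},\qquad c=c_0/10.$$
Implied constants do not depend on $c_0$ or $n$, and $n$ is always large. The standard basis is $e_1,\dots,e_d$.

**Local coordinates.** A *frame* is an orthogonal matrix $\varphi$, and its last row $p$ is its *pole*. Let $D=\operatorname{diag}(1,\dots,1,h)$. In this frame, sample $i$ is the point $\xi=D^{-1}\varphi x_i$. Neuron $j$ is the vector $\omega_j=|v_j|D\varphi w_j$, with sign $s_j=\operatorname{sgn}v_j$. Thus $v_j(w_j^Tx_i)_+=s_j(\xi^T\omega_j)_+$.

A bar over a point or neuron denotes its first $d-1$ coordinates. The last coordinate of a neuron is its *mass*, and $\bar\omega_j$ divided by the mass is its *position*. A family of neurons has *output* $\sum_js_j(\xi^T\omega_j)_+$ at $\xi$, and *load* $\sum_js_j\omega_j$.

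The *slab* of the frame is $\{x:|p^Tx|\le Rh\}$, for a constant $R$ chosen below. Suppose a family has positive masses and positions of norm at most $R$. Then its output on a sample outside the slab is
$$\mathbf 1(p^Tx_i>0)\,u^Tx_i,\qquad\text{where }D\varphi u\text{ is the load.}\tag{2}$$

**A universal formula.** We encode all puzzles as assignments of one formula. Take variables $\mathsf b_1,\dots,\mathsf b_N$, a variable $\mathsf g$, and *exit variables* $\mathsf o_1,\dots,\mathsf o_{r_0}$, where $r_0$ is a constant fixed below. Include the clauses $\mathsf o_j\vee\mathsf g$. For every clause $C$ on at most three distinct variables among the $\mathsf b_i$ and $\mathsf g$, add two selector variables and the clauses
$$C\vee\mathsf s_C,\qquad\mathsf s_C\vee\neg\mathsf s'_C,\qquad\neg\mathsf s_C\vee\mathsf s'_C.$$
No selector can ever flip.

The *initial assignment* of a puzzle has $\mathsf b=\alpha$, $\mathsf g$ false, and all exit variables true. Its selectors are false exactly for the clauses of $\Phi$ and the clauses $\neg\mathsf g\vee[\mathsf b_i=\beta_i]$.

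To bound occurrences, replace the $j$-th occurrence of each non-exit literal $\lambda$ by a new *proxy* variable $\lambda^j$. Add the clauses $\neg\lambda^j\vee\lambda^{j-1}$, where $\lambda^0=\lambda$. Initially each proxy equals its literal. A legal flip is simulated by turning off, in reverse order, the proxies of the literal about to become false, then flipping, then turning on the proxies of its negation.

In the resulting formula $U$, each clause has at most four literals and each variable occurs at most three times. Sequences of legal flips from the initial assignment have two properties.

- **(u1)** The value of $\mathsf b$ always satisfies $\Phi$, and equals $\beta$ whenever a proxy of $\mathsf g$ is true.
- **(u2)** If the puzzle is solvable, some sequence leaves the exit variables alone until the end and then makes them all false.

Introduce a real unknown $z_{\mathsf a}$ for each variable $\mathsf a$ of $U$, and put $z_{\neg\mathsf a}=-z_{\mathsf a}$. For each variable and each clause, introduce a *slack* unknown $z'$ and an equation:
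$$|z_{\mathsf a}|+|z'_{\mathsf a}|-3=0,\qquad\sum_{\lambda\in C}(z_\lambda)_+-|z'_C|-1=0.\tag{3}$$
The number of unknowns is $L=O(N^3)$, so $L\le\delta^{-1/3}$.

### 4.2 Geometric configurations

Each configuration has a *core*, which does the work, and a *counterweight*, which cancels the outputs of the core. Let $B\subset\mathbb R^{d-1}$ be the closed ball of radius $10q$ about the origin.

**Lemma 3 (Counterweights).** *Let $\xi_1,\dots,\xi_l$ be pairwise non-parallel points with $\bar\xi_i\ne0$, and let $r\ge2(l+d)$. For any prescribed load and outputs at these points, some family $\omega^*$ of $r$ neurons of positive mass attains them, with every $\xi_i^T\omega_j^*\ne0$. The family can be chosen continuously for nearby prescriptions.*

*There are also $rd-1$ points, called guards, and one more, called the source, with the following properties.*

*(a) Each has negative inner product with every neuron positioned in $B$, and non-zero inner product with every $\omega_j^*$. The output of $\omega^*$ at each is zero.*

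*(b) Near $\omega^*$, the outputs at the guards form a linear map with kernel $\mathbb R\omega^*$.*

*(c) The signed masses of the neurons active at the source have non-zero sum.*

*These points can be chosen non-parallel to each other and to any given finite set.*

The proof is in Appendix B.

**Cores.** There are three types of core, each with its own *private points*. For $q'\in\{2,q\}$, the *grid points of order $q'$* are
$$e_1-te_d,\quad e_2-te_d\quad(t=1,\tfrac32,2,\dots,q'),\qquad e_3,\dots,e_{d-1}.$$
Put $\chi_{ij}=ie_1+je_2+e_d$ and $\iota=e_1+\dots+e_{d-1}$. Let $\eta>0$ be a small constant.

- A **switch** has two neurons of equal sign, $\pm(e_1+ze_2)+e_d$, where $|z|\le9$. Its private points are $e_1$ and $e_1+e_l/2$ for $3\le l\le d$.
- An **exit** has four positive neurons,
$$(1+z)\chi_{11}-\eta\iota,\quad(5-z)\chi_{12}+\eta\iota,\quad(5-z)\chi_{21}+\eta\iota,\quad z\chi_{22},$$
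where $0\le z\le4$. Its private points are the grid points of order 2.
- A **filler** has $q^2$ positive neurons: $\chi_{11}-\eta\iota$, and $\chi_{ij}+\eta\iota$ for all other $1\le i,j\le q$. Its private points are the grid points of order $q$ and the *probes*
$$qe_1+e_2+e_3+\Lambda e_4+\lambda_te_5-(t+\tfrac12)e_d,\qquad t=q+2,\dots,q^2+q-1.$$
The numbers $|\lambda_t|\le\Lambda$ are chosen below.

We write $\omega(z)$ for these model cores, ignoring $z$ for a filler. The *state* of a core consists of its load and its outputs at the private points. Direct substitution shows that the state of $\omega(z)$ does not depend on $z$. For a nearby family, we read off $z$ as the second coordinate of the first neuron of a switch, or as the mass of the last neuron of an exit.

**Lemma 4.** *Let $\kappa=1/(100q)$. For fixed $\Lambda$ and small $\eta$, the following hold.*

*(a) Omit the last neuron of an exit. The remaining neurons of $\omega(z)$ have non-zero inner products with the private points, with signs independent of $z$. Locally, the state is a surjective affine function of these neurons.*

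*(b) Suppose a family is within $\kappa$ of $\omega(z)$, where $z$ is read off from it, and $z\ge1/4$ for an exit. If its state is within $\eta$ of the model state, then it is within $C\eta$ of $\omega(z)$. The constant $C$ does not depend on $\eta$.*

The proof is in Appendix C.

**Completing the filler.** Give the filler a counterweight, with $r=2(l+d)$, that cancels its load and its outputs at the grid points. Also prescribe the outputs $\pm1$ at the auxiliary points $e_4\pm e_5$. By continuity, this counterweight stays bounded as $\eta\to0$.

When $\lambda_t=\pm\Lambda$, the total output at a probe is $\pm\Lambda+O(1)+O(\Lambda\eta)$. Take $\Lambda$ large, independently of $\eta$. The intermediate value theorem gives values $\lambda_t$ for which the total output at every probe is zero.

The counterweight has only $O_d(q)$ neurons. Counting guards and source, a filler therefore has $k=q^2+O_d(q)$ points. We take $q$ so large that $q^2\ge(1-\varepsilon_1)k$, that $k\ge12d$, and that Appendix D applies. Put
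$$r_0=2+4\lceil k/(d-1)\rceil\le q^2.$$

**Tiles and wires.** Each unknown in (3) gets a *tile*. It is an exit if the unknown is some $z_{\mathsf o_j}$, and a switch otherwise. Switches for the slacks $z'_C$ are negative, and the others are positive.

Order the tiles arbitrarily. There is one *wire* for each equation, meeting the tiles of its unknowns. There is also one wire, called a *link*, between each two consecutive tiles. A tile meets at most six wires, and a wire meets at most five tiles.

For its $j$-th wire, a tile has a point called a *port*. It equals $e_{2+j}$ plus the appropriate vector below.

| Vector | Core output, up to the sign of the core |
|---|---|
| $e_2$ (switch) | $\lvert z\rvert$ |
| $e_2\pm10e_1-10e_d$ (switch) | $(\pm z)_+$ |
| $2e_1+2e_2-7e_d$ (exit) | $z$ |
| $-e_d$ (link) | $0$ |

Each tile gets a counterweight that cancels its state. At an equation port, the counterweight outputs the constant term of the equation if the tile is the slack, and zero otherwise. At a link, it outputs $+1$ in the earlier tile and $-1$ in the later one. Every tile keeps its guards, but only the first tile keeps its source. The total output along an equation wire is thus the left side of (3).

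We enlarge the counterweight of the first tile by a bounded number of neurons, so that the tiles and some number $T_0\le m/q^2$ of fillers have exactly $m$ neurons. Only finitely many types of configuration occur.

Fix $\eta$ so small that $C\eta<\kappa$, and that moving a neuron by $C\eta$ changes its inner product with a port by at most $10^{-4}$. Fix $\kappa'>0$ such that families within $2\kappa'$ of a counterweight have positive masses and the same activations at guards, source and ports.

**Normalization.** The ports of a tile, together with $e_d$, are linearly independent. A change of basis that preserves masses and inner products therefore turns the ports into $e_1,e_2,\dots$. We then rescale all other points to have $\|\bar\xi\|=1$. Distances between neurons are still measured in the original basis, which affects only constants. Choose $R$ so that $R-1$ bounds the last coordinates of all points, and the positions of all neurons in the neighborhoods above.

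### 4.3 Finding the configurations in the data

Suppose the guards and source are displaced by at most $\delta$. Near $\omega^*$, their outputs are still linear maps, say $M\omega$ and $M_0\omega$. By Lemma 3(b), $M$ is surjective and $\|M^+\|=O(1)$. The projection $\tilde\omega$ of $\omega^*$ onto the line $\ker M$ equals $\omega^*+O(\delta)$. We call $\tau=M_0\tilde\omega$ the *gain*.

**Definition 3 (Copy).** A copy of a configuration is a frame together with distinct samples, one within $\delta$ of each point in local coordinates. If there is a source, we also require $\gamma\le\tau\le2\gamma$.

**Proposition 1.** *With probability tending to one, the inputs contain a copy of each tile and $T_0$ copies of the filler, with the following properties.*

- *(p1) The slab of each copy contains only the samples of that copy.*
- *(p2) Each wire has its own sample, which is the corresponding port of all its tiles. No other sample belongs to two copies.*
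- *(p3) Let $p_g$ be the pole of copy $g$. There is a set $\mathcal R$ of $\lfloor\varepsilon_1n\rfloor$ samples outside all slabs such that, for all $u=(u_g)$,*
$$\|u\|\le n^6\,\Big\|\Big(\sum_g\mathbf 1(p_g^Tx_i>0)\,u_g^Tx_i\Big)_{i\in\mathcal R}\Big\|.$$

The proof is in Appendix D. The copies are chosen without reference to the labels. We also assume that $1/n\le\|X_i\|\le n$ for all $i$ and that $\|y\|\le2n$, which holds with probability tending to one.

### 4.4 Constructing the initial weights

Assign the $m$ neurons to the copies. Let $V\subset\mathbb R^n$ be the space of vectors $f$ such that, for some $u$,
$$f_i=\sum_g\mathbf 1(p_g^Tx_i>0)\,u_g^TX_i\quad\text{for all samples outside the slabs.}$$
By (p3), $u$ is a linear function of $f$. Define
$$b_g(f)=D\varphi_gu_g,\qquad b_i(f)=\frac{f_i}{\|X_i\|}-\sum_{g\not\ni i}\mathbf 1(p_g^Tx_i>0)\,u_g^Tx_i.$$
Each of these has size at most $n^8\|f\|$.

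Whenever (2) applies to every copy, we have $\hat y\in V$. Moreover, $\hat y=f$ is then equivalent to the following system.

> **(E)** Copy $g$ has load $b_g(f)$. At each sample $i$ in a slab, the outputs of the copies containing $i$ add up to $b_i(f)$.

Let $f^0$ be the orthogonal projection of $y$ onto $V$, and put $F_0=\|y-f^0\|^2$. For $\hat y\in V$,
$$F=F_0+\|\hat y-f^0\|^2.\tag{4}$$
Since $\dim V\le n-|\mathcal R|+d(n/k+L)<n$, we have $F_0>0$ almost surely. The global minimum is zero, by Lemma 2(b).

**Amplitudes.** For a copy with a source, put
$$\psi_g(f)=b_{\rm source}(f)-M_0M^+b_{\rm guards}(f).$$
The space $V$ contains the coordinate vector of the source sample. Changing the label of that sample therefore changes only that coordinate of $f^0$, and leaves $u$ fixed. Given the inputs and the other labels, $\psi_g(f^0)$ is thus Gaussian with standard deviation at least $n^{-2}$. By a union bound, we may assume that $|\psi_g(f^0)|\ge n^{-4}$ for all such copies.

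Define $A_g=\psi_g(f^0)/\tau_g$, and give all tiles the value of the first tile. Then
$$n^{12}/2\le|A_g|=O(n^{26}).$$
From now on we divide the neurons of copy $g$ by $|A_g|$ and multiply their signs by $\operatorname{sgn}A_g$. This divides the right sides of (E) by $A_g$, and makes them $O(n^{-2})$ whenever $\|f\|\le n^2$.

Core neurons are inactive at guards, sources and links. The guard equations therefore say that the counterweight equals
$$a\tilde\omega+M^+b_{\rm guards}(f)/A_g\tag{5}$$
for some scalar $a$. The source equation, and the link equation between consecutive tiles, become respectively
$$a=\psi_g(f)/\psi_g(f^0),\qquad a_{\rm next}=(1+O(\delta))\,a+O(n^{-2}).\tag{6}$$
The second is an affine relation between the two scalars.

**Lemma 5.** *Consider solutions $z$ of (3) with slacks in $[1,7]$, exit unknowns in $[0,2]$, and other unknowns in $[-2,2]$. There are weights $\theta(z)$, continuous in $z$, with $|v_j|=1$ and $\hat y=f^0$. Every counterweight and core is within $o(1)$ of its model. The last neuron of each exit equals its model exactly. Each neuron depends on at most four non-slack unknowns.*

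*Proof.* We solve (E) for $f=f^0$ in three stages.

First, (5) and (6) determine the counterweights, with $a=1+O(L\delta)=1+o(1)$.

Second, the model cores now satisfy the load and private equations up to $o(1)$. Lemma 4(a) persists when the points are displaced by $\delta$. A minimum-norm correction of size $o(1)$ therefore solves these equations exactly, without moving the last neuron of an exit.

Third, each equation wire is left with an error $o(1)$. Its slack tile meets no other equation wire. For $z'\in[1/2,8]$, the port output of the corrected slack core is affine in $z'$ and equals $\pm z'+o(1)$. A unique change of size $o(1)$ in $z'$ removes the error.

All these choices are continuous and have the stated dependence. ∎

Given a puzzle, put $z^0_{\mathsf a}=\pm2$ according to its initial assignment, and take the positive slacks. Write $\theta(z^0)=(w^0,v^0)$, and note that $\|w_j^0\|\le n^{28}$.

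The bound on $\psi_g$ gives $\|f^0\|=\Omega(n^{-12})$. Define $\mu=n^{-14}/\|f^0\|=O(n^{-2})$. **The ball of Theorem 1 is centered at $(w^0,(1+\mu)v^0)$.**

Moving the weights by $n^{-50}$ changes $\hat y$ by $O(n^{-19})$. Throughout the ball, therefore,
$$F=F_0+(1+o(1))\,n^{-28}<F_0+\|f^0\|^2=\|y\|^2.\tag{7}$$

As the puzzle varies, each neuron of the center takes at most 16 values, selected by four bits of the initial assignment. Hard-wiring these values, rounded to precision $n^{-52}$, proves part (iii).

### 4.5 Proving the path properties

Let $K$ be the closed set of weights with the signs of $v^0$ that satisfy the following conditions:

- every counterweight is within $\kappa'$ of its model;
- every core is within $\kappa$ of $\omega(z)$, where $z$ is read off from it;
- $|z|\le9$ for switches, and $1/4\le z\le4$ for exits.

The ball lies in the interior of $K$, and (4) holds on $K$.

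**Lemma 6.** *If $\theta\in K$ and $F(\theta)\le F_0+n^{-26}$, then the equations (3) hold up to $0.01$. All inequalities defining $K$ are strict, except possibly $z\ge1/4$ for exits.*

*Proof.* By (4), $\|\hat y-f^0\|\le n^{-13}$. Hence $\psi_g(\hat y)/\psi_g(f^0)=1+O(1/n)$. By (5) and (6), every counterweight is within $o(1)$ of its model.

The load and private equations then put the state of every core within $o(1)$ of the model state. By Lemma 4(b), every core is within $C\eta<\kappa$ of $\omega(z)$.

The equation wires now give (3) up to $0.01$. It follows that non-slack unknowns are at most $3.01$ in absolute value. For the slacks, the first equation of (3) gives $|z'_{\mathsf a}|\le3.01$, and the second gives
$$|z'_C|\le 3.01\,j_C-0.99,$$
where $j_C$ is the number of literals of $C$. This is less than $9$ when $j_C\le3$.

A four-literal clause gives only $|z'_C|<12$, so we widen the range for its slack. A slack switch has no port of the second kind in the table, and only those ports use the restriction $|z|\le9$. Lemma 4 and all port outputs thus hold for a slack switch on $|z|\le12$, and its positions remain in $B$. We take $|z|\le12$ as the range of these switches, both in Subsection 4.2 and in the definition of $K$. With this convention the slack inequalities are strict as well. ∎

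**Every low path solves the puzzle.** Consider a path from the ball to a global minimum that rises by less than $n^{-27}$. By (7), its loss stays below $F_0+n^{-26}$. Since $F\ge F_0>0$ on $K$, the path must reach the boundary of $K$. Stop it at the first such time. By Lemma 6, some exit then has $z=1/4$.

Along the stopped path, maintain a truth assignment, beginning with the initial one. Set a variable to true whenever its unknown is at least $0.2$, and to false whenever it is at most $-0.2$. By uniform continuity, there are finitely many changes.

At each time, every clause has a literal with $z_\lambda\ge0.99/4>0.2$. That literal is true throughout a neighborhood of this time. Simultaneous changes can therefore be made one at a time, and we obtain a sequence of legal flips for $U$.

At the stopping time, the clause of the exit with $z=1/4$ forces a proxy of $\mathsf g$ to be true. By (u1), the puzzle has been solved. This proves part (i).

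The sequence contains at least $\ell$ flips of the variables $\mathsf b_i$. The first neuron of the switch for $\mathsf b_i$ has inner product within $0.01$ of $z_{\mathsf b_i}$ with its absolute-value port. Each of these flips therefore causes an activation change in one of $N$ fixed neuron–sample pairs. A line segment changes each pair at most once. This proves the lower bounds in part (ii).

**A solution gives a descent path.** Start anywhere in the ball. Scale $v$ down by the factor $1+\mu$, and then move straight to $\theta(z^0)$. The second move has loss $F_0+O(n^{-38})$. By convexity and (7), neither move exceeds the initial loss.

Next follow the flips of (u2). For each flip, move the unknown between $2$ and $-2$, or from $2$ to $0$ for an exit variable. Each clause keeps another literal of value $2$, so the slacks remain in $[1,7]$. Lemma 5 lifts this motion to a path with constant output $f^0$. At its end, $r_0$ neurons have vanished. We set their output weights to zero, after which they can move freely.

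By (2) and Lemma 2, $r_0$ neurons can reproduce the output of any one filler. Here we use a generic vector near its pole in Lemma 2(a). Place the idle neurons accordingly, and raise their output weights while lowering those of the filler. The network output does not change, and at least $q^2\ge r_0$ neurons become idle. Repeat this for every filler.

The residual $y-f^0$ vanishes on the $T_0k$ samples of the fillers. Representing it as well brings the total number of neurons in use to at most
$$T_0r_0+O(L)+4\Big\lceil\frac{n-T_0k}{d-1}\Big\rceil\le\frac{4n}{d-1}+\frac{6n}{k}+o(n)\le\frac{5n}{d}.$$
Enough idle neurons are thus available. Raising their output weights lowers the loss to zero. Lemma 1 and (7) turn the whole path into a descent path. This completes the proof of Theorem 1. ∎

## 5 Discussion

Random data do not make descent paths simple between the interpolation width and the sample size. At width $n$, three segments always suffice. At width $(1-\varepsilon)n$, the network has nearly $d$ times as many parameters as samples. Yet a shortest descent path can need $2^{n^{\Omega(1)}}$ segments, and the existence of one is PSPACE-hard to decide.

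The theorem has limits. Its initial weights are special and polynomially large, and its barriers are polynomially small. It makes no claim about training from random initialization. The traps are flat valleys, rather than the cupped minima of Sharifnassab et al. The exponent $c$ is very small, and the bound $d\ge100$ has not been optimized.

Three extensions remain open: widths between $(1-\varepsilon)n$ and $n-1$, dimension proportional to $n$, and noiseless labels. Noise is used only to keep $\psi_g(f^0)$ away from zero and to ensure $F_0>0$.

# Appendices

## A Proofs of Lemmas 1 and 2

*Lemma 1.* Along the given path $F<\|y\|^2$, so $\hat y(t)\ne0$. The equation $\|\lambda\hat y(t)-y\|^2=F(\theta)$ therefore has continuous real roots $\lambda_-(t)\le1\le\lambda_+(t)$. One of them equals $1$ at $t=0$. Multiplying $v(t)$ by that root gives a path of constant loss. At its end, moving $\lambda$ to $1$ decreases the loss to zero. ∎

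*Lemma 2.* This is the construction of Bubeck et al. (2020), without biases. For (a), take
$$\big[((w'+tu)^TX_i)_+-(w'^TX_i)_+\big]/t$$
with $t$ small.

For (b), any $d-1$ inputs span a hyperplane containing no other input. Tilting it slightly in two opposite ways gives activation sets that differ exactly on these inputs. Subtracting the two outputs from (a) gives arbitrary values there and zero elsewhere. ∎

## B Proof of Lemma 3

Let $\bar c(t)$, $0\le t\le1$, be an invertible affine image of the moment curve $(t,\dots,t^{d-1})$. Choose it so that the interior of its convex hull contains $B$ and meets each hyperplane $\{x:\xi_i^T(x,1)=0\}$. After a small generic translation, the curve avoids the pairwise intersections of these hyperplanes. Put $c(t)=(\bar c(t),1)$.

Each function $(\xi_i^Tc(t))_+$ fails to be analytic at a point where all the others are analytic. These functions and the $d$ coordinates of $c(t)$ are therefore linearly independent.

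Choose $r$ distinct parameters $t_j$, off the hyperplanes, whose vectors of function values include two disjoint bases of $\mathbb R^{l+d}$. Write the prescription as a linear combination of these vectors. The coefficients outside the first basis are free, and each remaining coefficient is a non-constant affine function of them. We can thus make all coefficients non-zero, with at least two of each sign, and with some pair of opposite signs having different absolute values. These coefficients give the signs and masses of neurons positioned at $\bar c(t_j)$. Holding the free coefficients fixed gives continuity in the prescription.

Points $\zeta$ correspond to polynomials $\zeta^Tc(t)$ of degree less than $d$. Let $J$ be a set of two or three neurons containing both signs. The polynomial $-\prod_{j\in J}(t-t_j)^2$ gives a point that is negative on $B$ and on the other neurons. Add a small quadratic whose values on $J$ are positive and make the total output zero. The resulting point satisfies (a) and has active set $J$. So does every nearby point of the hyperplane orthogonal to $\sum_{j\in J}s_j\omega_j^*$.

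Each such point defines a linear functional $\omega\mapsto\zeta^T\sum_{j\in J}s_j\omega_j$. Suppose all these functionals vanish at $\omega$. Then $\sum_Js_j\omega_j$ is a multiple of $\sum_Js_j\omega_j^*$ for every such $J$.

Given $i$, choose $i'$ of the same sign and $j,j'$ of the opposite sign. Comparing $\{i,i',j\}$ with $\{i',j\}$, and likewise for $j'$, gives
$$\omega_i\in\operatorname{span}(\omega_i^*,\ \omega_{i'}^*-\omega_j^*)\cap\operatorname{span}(\omega_i^*,\ \omega_{i'}^*-\omega_{j'}^*)=\mathbb R\omega_i^*.$$
The equality holds because any four of the neurons are linearly independent. The pairs $\{i,j\}$ then show that all the multiples agree.

The common kernel is therefore $\mathbb R\omega^*$, and $rd-1$ points with independent functionals can serve as guards. For the source, use a pair with different masses. All these points range over relatively open subsets of hyperplanes, so parallel pairs can be avoided. ∎

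## C Proof of Lemma 4

For a switch, only the first neuron is active at the private points. These points measure all its coordinates except the second, and the load then determines the other neuron. Both claims follow, for any bounded range of $z$. It remains to treat exits and fillers.

**(a)** The statement about signs is immediate for small $\eta$. If surjectivity failed, there would be a vector $u_0$ and numbers $u_\xi$, not all zero, such that
$$u_0+\sum_{\xi\text{ active}}u_\xi\,\xi=0$$
at every neuron under consideration. We show that they all vanish.

1. No point is active at neuron $(1,1)$, so $u_0=0$.
2. List the other neurons lexicographically. No probe is active at $(1,2)$, and in a filler each later neuron activates one more probe. The third coordinate shows that the coefficients of $e_3$ and of all probes vanish. Coordinates $4,\dots,d-1$ then eliminate $e_4,\dots,e_{d-1}$.
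3. The first coordinate at $(1,2)$ eliminates $e_1-e_d$. The second coordinate at $(2,1)$ eliminates $e_2-e_d$.
4. At $(i,1)$, for $i=2,3,\dots$ in turn, the only active points not yet eliminated are $e_1-(i-\frac12)e_d$ and $e_1-ie_d$. They are independent, so their coefficients vanish. The neurons $(1,j)$ eliminate the remaining points in the same way.

**(b)** The $\ell_1$-distance from a position to $\{1,\dots,q'\}^2\times\{0\}^{d-3}$ is an affine function plus a linear combination of the ReLUs of the grid points. Hence
$$\sum_{i,j}(\text{mass of }\omega_{ij})\cdot(\text{distance of its position to the grid})$$
is a linear function of the state. It is $O(\eta)$ for the model, and hence for the given family. Each neuron is nearest to its own grid position, so $\omega_{ij}=m_{ij}\chi_{ij}+O(\eta)$, where $m_{ij}$ is its mass.

For an exit, $m_{22}=z$, and the load determines the other three masses up to $O(\eta)$.

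For a filler, probe $t$ has inner product $qi+j-t-\frac12$ with $\chi_{ij}$. The probes thus give a triangular system for all masses except $m_{11}$ and $m_{12}$, and the load determines these two. All masses are therefore $1+O(\eta)$. ∎

## D Proof of Proposition 1

### D.1 Moment estimates

Split the sample indices into disjoint pools:

- $\mathcal R$ and $\mathcal Q$, each of size $\lfloor\varepsilon_1n\rfloor$;
- $\mathcal P$, of size $\lceil\delta^{-2d}\rceil$, for the ports;
- one pool of size $\lceil\delta n\rceil$ for each tile, and another for the source of the first tile;
- the remainder $\mathcal S$, of size $(1-2\varepsilon_1-o(1))n$.

Fillers take their sources from $\mathcal Q$ and their other points from $\mathcal S$. We ignore ports when counting copies.

Call a copy *clean* if its slab contains no further sample from outside $\mathcal R\cup\mathcal P$. A slab has measure $O(h)$, so a given copy is clean with probability $1-O(\delta)$. A frame carries at most one clean copy of a configuration.

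Let $\pi$ be the expected number of copies at a frame. It does not depend on the frame. Put $\gamma'=\gamma$ if the configuration has a source, and $\gamma'=1$ otherwise.

The samples within $\delta^2$ of a given point occupy a set of measure $\Omega(\delta^{2d}h)$. Suppose the guards are this accurate, and so are the first $d-1$ coordinates of the source. By Lemma 3(c), the gain condition then asks the last coordinate of the source to lie in an interval of length $\Theta(\gamma)$, within $O(\delta^2)$ of its model value. For small $c_0$, this gives
$$\pi\ge\delta^{O(1)}\gamma'\ge n^{-1/20}\gamma'.$$

For two frames, let $\vartheta$ be the sine of the angle between their poles. We have three bounds on the expected number of pairs of clean copies at these frames.

- **(m1)** Pairs with no common sample contribute at most $\pi^2$, by independence.
- **(m2)** If $\vartheta\ge n^{-1/2}$, pairs with exactly $j\ge1$ common samples contribute $O\big(n^{1/10}(n\vartheta)^{-j}\big)\pi^2$.
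- **(m3)** All pairs together contribute at most $\pi\le n^{17}\pi^2$.

To prove (m2), note that the slabs intersect in measure $O(h^2/\vartheta)$. Each common non-source sample thus contributes a factor $O(1/(n\vartheta))$, and each other non-source sample a factor $O(1)$. Expose the sources last. By Lemma 3(c), each must lie in a band of width $O(\gamma h)$ whose pole is within $O(h)$ of that of its frame. Two distinct sources contribute $O(\gamma^2)$, and a common source contributes $O(\gamma^2/(n\vartheta))$.

For every random pair of frames used below, $\Pr(\vartheta<n^{-1/2})=O(n^{-24})$, because $d\ge100$. By (m3), this event contributes only $O(n^{-7})\pi^2$.

### D.2 Tiles

Color the wires with 26 colors so that wires meeting a common tile get different colors. With probability tending to one, $\mathcal P$ has order $\delta^{-2}$ samples within $\delta^2$ of each of $e_1,\dots,e_{26}$. Moreover, each of its samples is at distance at least $n^{-1/2}$ from the span of any six others. Condition on such a pool, and assign distinct samples to the wires according to color.

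For a tile, take the first rows of the frame to be the Gram–Schmidt orthonormalization of its port samples. The ports then have the required local coordinates. Complete the frame uniformly at random, and let $\mu$ be its law.

Let $Y$ be the $\mu$-measure of the frames carrying a clean copy, divided by $\pi$. Then $\mathbb EY=1-O(\delta)$, and (m1)–(m3) give $\mathbb EY^2\le1+O(n^{-2/5})$. Hence $Y\ge1/2$ except with probability $O(\delta)$.

Choose each tile's frame from $\mu$ conditioned on carrying a clean copy. Restricted to the event that all $Y\ge1/2$, the law of one chosen frame is at most $2\mu$. The joint law of two is at most $4\mu\otimes\mu'$, since their pools are disjoint. We obtain three bounds.

- Two given poles have $\vartheta<\delta$ with probability $O(\delta)$.
- A given slab contains an unwanted sample of $\mathcal P$ with probability $O(|\mathcal P|hn^{1/2})=O(\delta)$.
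- It contains a sample of $\mathcal R$ with probability $O(\delta)$.

As $L^2\delta\to0$, with probability tending to one none of these events occurs.

### D.3 Fillers

We use the following form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996).

> For every $k$ and $\varepsilon_1>0$ there is $\beta_0>0$ with this property. Give non-negative weights to the edges of a $(k+1)$-uniform hypergraph. Suppose the weight through each vertex is at most $1$, and the weight through each pair of vertices is at most $\beta_0$. Then some matching has size at least $1-\varepsilon_1$ times the total weight.

Let $T=\lfloor|\mathcal S|/k\rfloor$. Draw $T$ independent uniform centers on the sphere. Let $\mu_g$ be Haar measure on frames, conditioned on the pole lying within $n^{-1/4}$ of center $g$.

The vertices of our hypergraph are the centers and the samples of $\mathcal S\cup\mathcal Q$. The edge $\{g\}\cup I$ has weight
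$$\pi^{-1}\mu_g\{\text{frames carrying a clean filler with sample set }I\}.$$
The expected degree is $(1-O(\delta))\Delta$. Here $\Delta=1$ for a center, $\Delta=T(k-1)/|\mathcal S|$ in $\mathcal S$, and $\Delta=T/|\mathcal Q|$ in $\mathcal Q$. For large $k$, all these values are at most $1$. As in D.2, the degree of a center has variance $O(\delta)$.

For the second moment of the degree of sample $i$, first consider pairs of copies at different centers whose only common sample is $i$. Averaged over the centers, their frames are independent and Haar distributed. Given $x_i$, independence and rotation invariance bound their contribution by $\Delta^2$.

Every other contributing pair has at least two vertices in common. By (m2) and (m3), the expected total weight of such pairs is
$$O(Tn^{-2/5})+O\big(T^2n^{-19/10}\,\mathbb E\vartheta^{-2}\big)+O(T^2n^{-7})=o(n),$$
where the expectation is over independent poles and is finite.

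It follows that the variances of all degrees add up to $o(n)$. So do the expected squares of the weights through pairs of vertices.

Delete the edges through vertices of degree above $1+\varepsilon_1$, and through pairs of weight above $\beta_0$. With probability tending to one, this removes weight $o(n)$ from a total of $(1+o(1))T$. Divide the remaining weights by $1+\varepsilon_1$ and apply the theorem. We obtain a set $G$ of at least $(1-3\varepsilon_1)T$ disjoint clean fillers, at distinct centers. They are independent of $\mathcal R\cup\mathcal P$.

### D.4 Recovering the loads

Below, $c_d$ and $C_d$ denote positive constants depending only on $d$. With probability tending to one, the centers have three properties.

- Any two have $\vartheta\ge n^{-1/5}$, by a union bound.
- For each center, the sum of $1/\vartheta$ over the others is at most $C_dT$. This follows from Hoeffding's inequality after truncation at $n^{1/5}$.
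- Every band of half-width $2\delta^3$ around an equator contains $O(\delta^3T)$ centers, by the Vapnik–Chervonenkis inequality.

The poles of $G$ inherit the second property. Put $\phi(x)=\big(\mathbf 1(p_g^Tx>0)\,x\big)_{g\in G}$.

**Claim 1.** *If $\Pi$ is an orthogonal projection of rank at least $\varepsilon_1T$ and $x$ is uniform on the sphere, then $\Pr(\|\Pi\phi(x)\|\ge n^{-2})\ge c_d\varepsilon_1$.*

*Proof.* Let $\Pi_g$ consist of the $d$ columns of $\Pi$ belonging to $g$. The numbers $\|\Pi_g\|_F^2$ are at most $d$ and add up to the rank. At least $\varepsilon_1T/(2d)$ of them are therefore at least $\varepsilon_1/2$. Fix such a $g$, and let $\rho=c_d/T$ with $c_d$ small.

For $x$ uniform on the equator of $p_g$, we have $\Pr(|p_{g'}^Tx|\le3\rho)\le C_d\rho/\vartheta_{gg'}$. So at least a quarter of this equator satisfies both
$$|p_{g'}^Tx|>3\rho\ \text{ for all }g'\ne g,\qquad\|\Pi_gx\|+\|\Pi_gp_g\|=\Omega(1).$$

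For such an $x$, consider the arc $x\cos t+p_g\sin t$, $|t|\le\rho$. It crosses no other equator, and the equator of $p_g$ is the nearest one to each of its points. On its two halves, $\Pi\phi$ is given by linear maps that differ by $\Pi_g$. One of these maps has size $\Omega(1)$ on $x$ or on $p_g$. Thus $\|\Pi\phi\|=\Omega(\rho)\ge n^{-2}$ on at least a quarter of the arc.

These points have measure at least $c_d\rho$, and the sets obtained for different $g$ are disjoint. Summing over $g$ proves the claim. ∎

Expose the samples of $\mathcal R$ one at a time, and track the matrix
$$\Gamma=n^{-6}I+\sum_i\phi(x_i)\phi(x_i)^T.$$
Suppose it has at least $\varepsilon_1T$ eigenvalues below $2n^{-6}$. By Claim 1, the next sample multiplies $\det\Gamma$ by at least $n$ with probability at least $c_d\varepsilon_1$.

The determinant never decreases, and it grows by at most $n^{9Td}$ in total. For $k$ large in terms of $d$ and $\varepsilon_1$, we have $c_d\varepsilon_1|\mathcal R|\ge18Td$. By Azuma's inequality, with probability tending to one, fewer than $\varepsilon_1T$ small eigenvalues remain at the end.

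Let the columns of $Z$ be the other orthonormal eigenvectors. Choose a square row-submatrix $Z_J$ of largest absolute determinant. By Cramer's rule, the entries of $ZZ_J^{-1}$ are at most $1$ in absolute value, so $\|Z_J^{-1}\|\le Td\le n$. Every $u$ supported on $J$ therefore satisfies
$$\sum_{i\in\mathcal R}(\phi(x_i)^Tu)^2\ge n^{-6}\|Z^Tu\|^2\ge n^{-8}\|u\|^2.\tag{8}$$
Discard the at most $\varepsilon_1T$ fillers with a coordinate outside $J$. Also discard those whose slab contains a sample of $\mathcal R\cup\mathcal P$. Their expected fraction is $O(\delta)$.

It remains to include the tiles. Their poles have pairwise $\vartheta\ge\delta$. Each tile equator therefore contains the center of a cap of radius $\delta^3$ that meets no other tile equator. Discard the $O(L\delta^3T)=o(T)$ fillers whose equators meet one of these caps.

Let $H$ denote the norm on the right side of (p3). On each half of the cap of a tile $g$, the function appearing in (p3) is linear, and the two linear functions differ by $u_g$. With probability tending to one, $\mathcal R$ is $\delta^4$-dense in the sphere. Hence $\|u_g\|=O(\delta^{-3}H)$.

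The tiles thus contribute a vector of norm at most $nH$ on $\mathcal R$. Subtracting it and applying (8) gives $\|u\|\le n^6H$.

At least $(1-5\varepsilon_1)T\ge(1-\varepsilon)n/q^2\ge T_0$ fillers remain. Any $T_0$ of them, together with the tiles, satisfy (p1)–(p3). ∎
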